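\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{\bfseries Nearly symmetric proper scoring rules are close to\\
kernel scores, up to an optimal logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
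\maketitle

\begin{abstract}
Kernel scores are known to be the only sufficiently continuous proper scoring
rules with a symmetric divergence, provided that point forecasts are allowed.
We remove the continuity assumption and prove a quantitative version of this
characterization. If the divergence of a proper scoring rule on $n$ outcomes is
at most one and is symmetric up to a factor $1+\eps$, then it lies uniformly
within $O(\eps\log n)$ of the divergence of a kernel score. On general outcome
spaces, a covering number takes the place of $n$. We also show that the factor
$\log n$ is optimal. For large $n$, near symmetry forces closeness to a kernel
score precisely when $\eps\log n$ is small.
\end{abstract}

\section{Introduction}

The divergence $d(\bbP,\bbQ)$ of a proper scoring rule is the expected excess
penalty for forecasting $\bbP$ when the outcome follows $\bbQ$. For the Brier
score, the continuous ranked probability score (CRPS) and all other kernel
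scores, it is a squared Hilbert space distance and hence symmetric
\citep{gr}. \citet[Section 3.1.2]{wz} proved a converse. A regular proper
scoring rule with a symmetric divergence is strongly equivalent to a kernel
score, if its domain contains the point masses and its supergradient map is
weakly continuous.

Exact symmetry is easily destroyed by modifying a scoring rule. In this article,
we ask what remains of the characterization if we only know that
\begin{equation}\label{eq:near}
 d(\bbP,\bbQ)\le(1+\eps)\,d(\bbQ,\bbP)\qquad\text{for all }\bbP,\bbQ.
\end{equation}

\begin{example}[Power scores]
The entropies $-\sum_jp_j^{2+\eps}$ for categorical outcomes and
$\int(F_\bbP-F_\bbP^{2+\eps})\D x$ for real-valued outcomes, where $F_\bbP$ is
the distribution function, give deformations of the Brier score and the CRPS.
Both satisfy Equation \ref{eq:near}. Indeed, for $0\le a<b$, the two Bregman
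divergences of $t^{2+\eps}$ between $a$ and $b$ have ratio $(m-a)/(b-m)$, where
$m$ is the mean of the density proportional to $t^\eps$ on $[a,b]$. Likelihood
ratio comparison with the densities proportional to $1$ and $(t-a)^\eps$ puts
this ratio in $[1,1+\eps]$.
\end{example}

\subsection{Stability of the characterization}

Consider all regular proper scoring rules on $n$ outcomes that satisfy Equation
\ref{eq:near} and are scaled so that $\sup d\le1$. Let $\omega(n,\eps)$ be the
supremum, over these rules, of the uniform distance from $d$ to the set of
divergences of kernel scores. We prove that
\begin{equation}\label{eq:main}
 c\,\min\{1,\eps\log n\}^2\;\le\;\omega(n,\eps)\;\le\;C\,\eps\log n
\end{equation}
for all $\eps\in[0,1]$ and $n\ge n_0$, with absolute constants $c,C,n_0>0$.
Taking $\eps=1/\log n$ shows that the best constant $C_n$ in an estimate
$\omega(n,\eps)\le C_n\eps$ is of exact order $\log n$. Moreover,
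$\omega(n,\eps_n)\to0$ if and only if $\eps_n\log n\to0$. The upper bound
extends to general outcome spaces (Theorem \ref{thm:upper}). For $\eps=0$, we
recover the theorem of \citet{wz} without its continuity assumption
(Theorem \ref{thm:exact}).

\subsection{Earlier work}

That symmetric Bregman divergences are quadratic was shown for smooth generators
on Euclidean spaces by \citet{bnn}, for certain classes of entropies by
\citet{ov}, and for twice continuously differentiable generators on Hilbert
spaces by \citet{tn}. These results concern exact symmetry. Equation
\ref{eq:near} bounds the symmetry coefficient of \citet{bbt}, and sufficient
conditions for such bounds are given by \citet{ki}. We are not aware of an
earlier estimate of the distance to kernel scores under this hypothesis.

The main difficulty is propriety of the approximating score. It is not hard to
approximate $d$ by a quadratic form, which is then almost nonnegative. However,
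an almost nonnegative form can be far from every positive semidefinite one
\citep{bms,bj}. Our lower bound uses an idea of \citet{cmm09,cmm10}: on a graph
of large girth, an exponentially decaying kernel can be positive definite on all
small sets and still be far from positive definite. The new step is to turn such
a kernel into an exactly proper scoring rule that satisfies Equation
\ref{eq:near} for all pairs of forecasts, however close.

\subsection{Structure of the paper}

Section \ref{sec:near} contains the exact and the quantitative characterization.
Section \ref{sec:far} constructs the scoring rules behind the lower bound, and
Section \ref{sec:lim} states what remains open. Proofs are collected in the
appendix. Throughout, $c$ and $C$ denote positive absolute constants whose
values may change.

\section{Nearly Symmetric Divergences}\label{sec:near}

Let $\cY$ be a measurable space and $\sP$ a convex set of probability measures
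on $\cY$ that contains all point masses $\delta_y$.

\subsection{Definition}

A \emph{scoring rule} is a function $S:\sP\times\cY\to[-\infty,\infty]$ for which
all integrals $S(\bbP,\bbQ)=\int S(\bbP,y)\D\bbQ(y)$ exist. Its \emph{entropy} is
$H(\bbP)=S(\bbP,\bbP)$. It is \emph{regular} if $H$ is finite and
$S(\bbP,\bbQ)>-\infty$ throughout, and then its \emph{divergence} is
$d(\bbP,\bbQ)=S(\bbP,\bbQ)-H(\bbQ)$. It is \emph{proper} if $d\ge0$, and
\emph{strictly proper} if, in addition, $d$ vanishes only for $\bbP=\bbQ$. Two
rules are \emph{strongly equivalent} if they differ by a $\sP$-integrable
function of $y$.

For a symmetric function $h$ on $\cY\times\cY$, write
\begin{align}
 S_h(\bbP,y)&=\int h(x,y)\D\bbP(x)-\frac12\iint h(x,x')\D\bbP(x)\D\bbP(x'),
 \label{eq:kernel}\\
 d_h(\bbP,\bbQ)&=-\frac12\iint h(x,y)\D(\bbP-\bbQ)(x)\D(\bbP-\bbQ)(y).\notag
\end{align}
The kernel $h$ is \emph{conditionally negative definite} if
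$\sum_{i,j}a_ia_jh(x_i,x_j)\le0$ for all finite families with $\sum_ia_i=0$. In
this case, $S_h$ is called a \emph{kernel score}, and $d_h$ is its divergence.

\begin{definition}
Let $\eps\in[0,1]$. A regular proper scoring rule $S$ is
\emph{$\eps$-symmetric} if Equation \ref{eq:near} holds on $\sP$. Its
\emph{diameter} and its \emph{distance to the kernel scores} are
\[
 \Delta(S)=\sup_{\bbP,\bbQ}d(\bbP,\bbQ)\qquad\text{and}\qquad
 \kappa(S)=\inf_h\sup_{\bbP,\bbQ}|d(\bbP,\bbQ)-d_h(\bbP,\bbQ)|,
\]
where $h$ ranges over the bounded measurable conditionally negative definite
kernels.
\end{definition}

\begin{remark}\label{rem:finite}
An $\eps$-symmetric rule has a finite divergence. If $d(\bbP,\bbQ)=\infty$ and
$\bbM=(\bbP+\bbQ)/2$, then $d(\bbP,\bbM)=\infty$, whereas $d(\bbM,\bbP)<\infty$
because $S(\bbM,\cdot)$ is $\bbM$-integrable. Furthermore,
$S(\bbQ,y)\ge S(\delta_y,y)$ gives $d(\bbP,\bbQ)\le\sup_yd(\bbP,\delta_y)$.
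Using this twice, with Equation \ref{eq:near} in between, yields
$\Delta(S)\le(1+\eps)\sup_{x,y}d(\delta_x,\delta_y)$.
\end{remark}

\subsection{Characterization}

The exact case requires neither continuity nor boundedness.

\begin{theorem}\label{thm:exact}
If a regular proper scoring rule $S$ has a symmetric divergence, then $S=S_h$ for
the conditionally negative definite kernel
$h(x,y)=d(\delta_x,\delta_y)+H(\delta_x)+H(\delta_y)$. Here the double integral in
Equation \ref{eq:kernel} is an iterated integral.
\end{theorem}

If $y\mapsto H(\delta_y)$ is $\sP$-integrable, then $S$ is also strongly
equivalent to the score of the nonnegative kernel $d(\delta_x,\delta_y)$. The
following is our main result.

\begin{theorem}[Stability]\label{thm:upper}
Let $S$ be $\eps$-symmetric with diameter $\Delta<\infty$. Suppose that
$\eta\ge0$, $N\ge2$ and $x_1,\dots,x_N\in\cY$ satisfy
\[
 \min_{i\le N}d(\delta_{x_i},\delta_y)\le\eta^2\Delta\qquad\text{for all }y\in\cY.
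\]
Then there is a bounded measurable conditionally negative definite kernel
$h\ge0$, vanishing on the diagonal, such that
\[
 |d(\bbP,\bbQ)-d_h(\bbP,\bbQ)|\le C(\eta+\eps\log N)\Delta
 \qquad\text{for all }\bbP,\bbQ\in\sP.
\]
In particular, $\kappa(S)\le C\Delta\,\eps\log n$ if $\cY$ has $n\ge2$ elements.
\end{theorem}

The choice $\bbQ=\delta_y$ gives the same bound for
$|S(\bbP,y)-S(\delta_y,y)-S_h(\bbP,y)|$. Thus the conclusion applies to realized
score differences as well as to expected ones.

\begin{example}[Euclidean outcomes]
Let $\cY=[0,1]^k$ and suppose that
$d(\delta_x,\delta_y)\le L\Delta\|x-y\|_\infty^\beta$ for some $L,\beta>0$. For
$0<\eps\le1/2$, a grid with $\eta=\eps$ gives
$\kappa(S)=O(\Delta k\,\eps\log(1/\eps))$, with a constant depending only on $L$
and $\beta$.
\end{example}

\subsection{Geometric properties}

Two facts underlie Theorem \ref{thm:upper}. First, a nearly symmetric divergence
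is nearly determined by its values at point masses.

\begin{proposition}\label{prop:points}
Let $S$ be $\eps$-symmetric with diameter $\Delta<\infty$, and let $h$ be a
symmetric measurable function with $|d(\delta_x,\delta_y)-h(x,y)|\le\gamma$ for
all $x,y$. Then $|d-d_h|\le3\eps\Delta+4\gamma$ on $\sP\times\sP$.
\end{proposition}

Second, the divergence scales almost quadratically when both arguments are mixed
with a third distribution.

\begin{proposition}\label{prop:scale}
Let $S$ be $\eps$-symmetric with diameter $\Delta<\infty$. For
$\bbP,\bbQ,\bbM\in\sP$ and $s\in(0,1]$,
\[
 \Big|s^{-2}d\big((1-s)\bbM+s\bbP,\,(1-s)\bbM+s\bbQ\big)-d(\bbP,\bbQ)\Big|
 \le\big((2/s)^{40\eps}-1\big)\Delta.
\]
\end{proposition}

The kernel in Theorem \ref{thm:upper} is obtained by averaging the Hessian of
$-H$ over the simplex spanned by the $\delta_{x_i}$. Concavity of $H$ makes it
conditionally negative definite. A typical chord of this simplex parallel to an
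edge is shorter than the edge by a factor of order $N$, and Proposition
\ref{prop:scale} turns this into the factor $\log N$.

The logarithm disappears if the values at point masses are fixed by invariance.
This gives a stable form of the characterization of the CRPS and the energy
scores in \citet[Section 3.1.2]{wz}.

\begin{corollary}\label{cor:energy}
Let $\sP$ consist of the compactly supported distributions on $\bbR^k$, and let
$S$ be $\eps$-symmetric. Suppose that $S$ is invariant under joint translations
and rotations of forecast and outcome, and homogeneous of degree $\beta\in(0,2]$
under joint dilations. Then there is a $b\ge0$ such that $h(x,y)=b\|x-y\|^\beta$
satisfies $|d(\bbP,\bbQ)-d_h(\bbP,\bbQ)|\le10\eps\,b\,r^\beta$ whenever $\bbP$
and $\bbQ$ are supported in a common set of diameter $r$.
\end{corollary}

\section{A Family of Scoring Rules Far from Kernel Scores}\label{sec:far}

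In this section, outcome spaces are finite and $\sP$ consists of all probability
vectors.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,n_0>0$ such that, for every $n\ge n_0$ and
$\eps\in(0,1]$, some strictly proper $\eps$-symmetric scoring rule on $n$
outcomes satisfies
\[
 \kappa(S)\ge c\,\min\{1,\eps\log n\}^2\,\Delta(S).
\]
\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} give Equation
\ref{eq:main}.

\subsection{Construction}

For a symmetric matrix $M$, write $M[f]=f^\top Mf$. Let $\alpha,\tau\in(0,1]$. We
call a pair of symmetric matrices $B,K$, indexed by a finite set $\cZ$,
\emph{$(\alpha,\tau)$-admissible} if
\begin{enumerate}
\item[(i)] $B$ is positive semidefinite, with entries in $(0,1]$ and unit diagonal;
\item[(ii)] $|K_{zz'}|\le\alpha B_{zz'}$ for all $z,z'$;
\item[(iii)] for every probability vector $p$, we have $K[f]\ge0$ for all $f$
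supported in $\{z:(Bp)_z\ge\tau\}$.
\end{enumerate}

The quadratic score with entropy $-(B+K)[p]$ need not be proper. We repair it by
slowly switching off $K$ at outcomes where $Bp$ is small. Fix a smooth function
$\chi:\bbR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and
for small $\tau$ put
\[
 \theta(t)=\chi\left(\frac{\log(t/(4\tau))}{\log(1/(16\tau))}\right),\qquad t>0.
\]
For each probability vector $p$, choose a vector $\nu$ with $p/2\le\nu\le2p$ such
that
\begin{equation}\label{eq:fixed}
 \nu_z=p_z\big(1+y_z\theta'(\mu_z)\big),\qquad\text{where}\quad
 \mu=B\nu,\quad g_z=\theta(\mu_z)p_z,\quad y=Kg.
\end{equation}
The scoring rule is
\begin{equation}\label{eq:score}
 S(p,z)=B[\nu]+K[g]-2\mu_z-2\theta(\mu_z)y_z.
\end{equation}

\begin{proposition}\label{prop:construct}
Let $B,K$ be $(\alpha,\tau)$-admissible, with $\tau$ below a small absolute
constant. Then Equation \ref{eq:fixed} has a solution for every $p$. For any
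choice of solutions, the rule in Equation \ref{eq:score} is proper, has diameter
at most $18$, and is $\eps$-symmetric with $\eps=C\sqrt\alpha/\log(1/\tau)$.
Moreover, $d(\delta_z,\delta_{z'})=(B+K)[\delta_z-\delta_{z'}]$ whenever
$B_{zz'}\ge1/4$.
\end{proposition}

\subsection{Kernels on the hypercube}

We need an admissible pair for which $1/\tau$ is a power of the number of
outcomes and $K$ is far from positive semidefinite. Let $V=\{0,1\}^m$, with
Hamming distance $|u-v|$.

\begin{proposition}\label{prop:cube}
For all sufficiently large $m$, there are a graph $(V,E)$ whose edges join points
at Hamming distance one, signs $\sigma_{uv}\in\{-1,1\}$ on its edges, a symmetric
matrix $J$ indexed by $V$, and a number $0<\tau\le e^{-cm}$, with the following
properties.
\begin{enumerate}
\item[(a)] $J_{uu}=2$, $J_{uv}=\sigma_{uv}/4$ for $uv\in E$, and
$|J_{uv}|\le2\cdot4^{-|u-v|}$ for all $u,v$.
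\item[(b)] For every probability vector $p$ on $V$, the restriction of $J$ to
$\{u:\sum_v4^{-|u-v|}p_v\ge\tau\}$ is positive semidefinite.
\item[(c)] There are no vectors $\varphi_u$ in the unit ball of a real Hilbert
space with $\sigma_{uv}\langle\varphi_u,\varphi_v\rangle\ge1/32$ for all $uv\in E$.
\end{enumerate}
\end{proposition}

Large girth gives (b), and random signs give (c). Working inside the hypercube
ensures that $J$ is dominated entrywise by a positive definite kernel.

\section{Limitations and Extensions}\label{sec:lim}

Equation \ref{eq:main} determines the order of the optimal stability constant and
the threshold at which stability fails. It does not determine the order of
$\omega(n,\eps)$ when $\eps\log n$ tends to zero. We have not optimized the
constants, and $n_0$ is very large.

The error in Theorem \ref{thm:upper} is measured relative to the diameter. We
make no claim about the ratio $d/d_h$ for pairs with very small divergence. We
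also retain the assumption that point masses are permitted forecasts. Without it,
even the exact characterization fails, as the quadratic score for densities shows
\citep{wz}.

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:near}}

By Remark \ref{rem:finite}, all scores and expected scores in this section are
finite. We write $\pm a$ for a term of absolute value at most $a$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The function
\[
 b(\bbP,\bbQ)=S(\bbP,\bbQ)+H(\bbP)=d(\bbP,\bbQ)+H(\bbP)+H(\bbQ)
\]
is symmetric and satisfies $b(\bbP,\bbQ)=\int b(\bbP,\delta_y)\D\bbQ(y)$. Since
$h(x,y)=b(\delta_x,\delta_y)$,
\[
 S(\bbP,y)+H(\bbP)=b(\bbP,\delta_y)=b(\delta_y,\bbP)=\int h(x,y)\D\bbP(x).
\]
Integrating with respect to $\bbP$ gives $2H(\bbP)=\iint h\D\bbP\D\bbP$, so
$S=S_h$. For finitely supported $\bbP,\bbQ$, we obtain
$d_h(\bbP,\bbQ)=d(\bbP,\bbQ)\ge0$. Every finitely supported signed measure of
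total mass zero is a multiple of such a difference $\bbP-\bbQ$. Hence $h$ is
conditionally negative definite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:points}]
Put $a=\eps\Delta$, so that $d(\bbP,\bbQ)=d(\bbQ,\bbP)\pm a$. Fix $o\in\cY$. Then
\[
 d(\delta_y,\bbP)-d(\delta_o,\bbP)
 =\int[S(\delta_y,x)-S(\delta_o,x)]\D\bbP(x)
 =\int[h(x,y)-h(x,o)]\D\bbP(x)\pm2\gamma.
\]
Thus $d(\bbP,\delta_y)=\int h(x,y)\D\bbP(x)+l(\bbP)\pm(a+2\gamma)$, where
$l(\bbP)$ does not depend on $y$. It follows that
\[
 S(\bbP,y)-S(\bbQ,y)=\int h(x,y)\D(\bbP-\bbQ)(x)+l(\bbP)-l(\bbQ)\pm2(a+2\gamma).
\]
Integration with respect to $\bbQ-\bbP$ yields
$d(\bbP,\bbQ)+d(\bbQ,\bbP)=2d_h(\bbP,\bbQ)\pm4(a+2\gamma)$. Therefore
$|d-d_h|\le a/2+2(a+2\gamma)\le3a+4\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
We use a dyadic iteration, as in the theory of the Zygmund class \citep{zy}. Let
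$T$ be the convex hull of $\bbM,\bbP,\bbQ$. For $U\in T$, put $U_t=(1-t)\bbM+tU$
and define
\[
 d_t(U,U')=t^{-2}d(U_t,U'_t),\qquad\Delta_t=\sup_{U,U'\in T}d_t(U,U').
\]
In barycentric coordinates, $d_t$ is the divergence of an $\eps$-symmetric rule
on three outcomes, whose scores for the forecast $U$ are $t^{-2}S(U_t,\bbM_t)$,
$t^{-2}S(U_t,\bbP_t)$ and $t^{-2}S(U_t,\bbQ_t)$. Apply Proposition
\ref{prop:points} to this rule, taking for $h$ the average of the two divergences
between vertices, so that $\gamma=\eps\Delta_t/2$. It shows that $d_t$ is within
$5\eps\Delta_t$ of a quadratic form in the difference of the barycentric
coordinates.

For $r\in[1/2,1]$, we have $d_{rt}(U,U')=r^{-2}d_t(U_r,U'_r)$, and the quadratic
form is invariant under this rescaling. Hence
\[
 |d_{rt}-d_t|\le5\eps\Delta_t(r^{-2}+1)\le25\eps\Delta_t,\qquad
 \Delta_{rt}\le(1+25\eps)\Delta_t.
\]
We can pass from $t=1$ to $t=s$ in $j\le\log_2(2/s)$ such steps. Summing the
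errors gives
$|d_s-d_1|\le((1+25\eps)^j-1)\Delta\le((2/s)^{40\eps}-1)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $40\eps\log(2N)>1$ or $\eta>1/2$, then $h=0$ works. Assume otherwise, so that
in particular $40\eps<1$. Proposition \ref{prop:scale} with $\bbM=\bbP$ gives
\begin{equation}\label{eq:ray}
 d\big(\bbP,(1-t)\bbP+t\bbQ\big)\le\Delta\,t^2(2/t)^{40\eps},\qquad0<t\le1.
\end{equation}
The convex function $f(t)=-H((1-t)\bbP+t\bbQ)$ is the sum of the affine function
$-S(\bbP,(1-t)\bbP+t\bbQ)$ and the left-hand side of \eqref{eq:ray}, which is
$o(t)$. Thus $f'(0+)=H(\bbP)-S(\bbP,\bbQ)$. The same argument applies at $t=1$,
and we obtain
\begin{equation}\label{eq:chord}
 f'(1-)-f'(0+)=d(\bbP,\bbQ)+d(\bbQ,\bbP).
\end{equation}

\emph{The kernel on the points $x_i$.} Let $F(p)=-H(\sum_ip_i\delta_{x_i})$ on the
unit simplex $\Sigma\subseteq\bbR^N$. On the relative interior of $\Sigma$, the
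distributional Hessian of the convex function $F$ is a Radon measure with values
in the positive semidefinite forms on $\{v:\sum_iv_i=0\}$
\citep[Section 6.3]{eg}.

Fix $i\ne j$ and let $e_i,e_j$ be the corresponding unit vectors. The chord of
$\Sigma$ through $p$ in the direction $e_i-e_j$ has endpoints corresponding to
\[
 \bbP^i=(1-s)\bbM+s\delta_{x_i},\qquad\bbP^j=(1-s)\bbM+s\delta_{x_j},
\]
where $s=p_i+p_j$ and $\bbM\in\sP$ depends on $p$. By \eqref{eq:chord}, the second
derivative of $F$ in the direction $e_i-e_j$ has mean
$s^{-2}[d(\bbP^i,\bbP^j)+d(\bbP^j,\bbP^i)]$ over this chord. By Fubini's theorem,
half of its mean over $\Sigma$ is
\[
 h_{ij}=\bbE\left[\frac{d(\bbP^i,\bbP^j)+d(\bbP^j,\bbP^i)}{2s^2}\right],
\]
with $p$ uniform on $\Sigma$. Here $s$ has the $\mathrm{Beta}(2,N-2)$
distribution, or $s=1$ if $N=2$. In either case $\bbE[1/s]=N-1$. Proposition
\ref{prop:scale} and Jensen's inequality give
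\begin{equation}\label{eq:net}
 |h_{ij}-d(\delta_{x_i},\delta_{x_j})|
 \le\eps\Delta+\big((2N)^{40\eps}-1\big)\Delta\le C\Delta\,\eps\log N.
\end{equation}
In particular, all $h_{ij}$ are finite. Since the vectors $e_i-e_j$ span the
tangent space, the Hessian measure is finite. Half of its mean over $\Sigma$ is
therefore a positive semidefinite form whose value at $e_i-e_j$ is $h_{ij}$. With
$h_{ii}=0$, the numbers $h_{ij}$ are thus squared Euclidean distances, and they
form a conditionally negative definite matrix.

\emph{Extension to $\cY$.} We claim that $d(\bbP,\bbP')\le2\eta^2\Delta$ implies
\begin{equation}\label{eq:move}
 d(\bbP',\bbQ)-d(\bbP,\bbQ)\le C(\eta+\eps)\Delta\qquad\text{for all }\bbQ\in\sP.
\end{equation}
The left-hand side is an affine function $l(\bbQ)$, with
$l(\bbP')=-d(\bbP,\bbP')$ and $l\le d(\bbP',\cdot)$. Evaluating it at
$(1-t)\bbP'+t\bbQ$ and using \eqref{eq:ray}, we get
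\[
 t\,l(\bbQ)\le2\eta^2\Delta+\Delta\,t^2(2/t)^{40\eps}.
\]
Take $t=\eta+\eps$, or let $t\to0$ if $\eta=\eps=0$. As
$(2/t)^{40\eps}\le(2/t)^{40t}\le C$, the claim follows.

Let $\pi(y)$ be the first index $i$ minimizing $S(\delta_{x_i},y)$. This map is
measurable, and both divergences between $\delta_y$ and $\delta_{x_{\pi(y)}}$ are
at most $2\eta^2\Delta$. By \eqref{eq:move}, exchanging these two measures in the
first argument of $d$ changes its value by at most $C(\eta+\eps)\Delta$. By
\eqref{eq:near}, the same holds for the second argument. Together with
\eqref{eq:net}, this shows that $h(x,y)=h_{\pi(x)\pi(y)}$ satisfies
\[
 |d(\delta_x,\delta_y)-h(x,y)|\le C(\eta+\eps\log N)\Delta.
\]
The kernel $h$ has all the stated properties, and Proposition \ref{prop:points}
gives the required bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:energy}]
By rotation invariance, $d(\delta_0,\delta_e)$ is constant over unit vectors $e$
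if $k\ge2$. If $k=1$, its two values are within a factor $1+\eps$, by translation
invariance and \eqref{eq:near}. Let $b$ be the largest value. Translation
invariance and homogeneity give
$h(x,y)/(1+\eps)\le d(\delta_x,\delta_y)\le h(x,y)$. Restrict the outcomes and
forecasts to a compact set of diameter $r$. The restricted rule has diameter at
most $2br^\beta$ by Remark \ref{rem:finite}. Proposition \ref{prop:points} with
$\gamma=\eps br^\beta$ completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:far}}

\begin{proof}[Proof of Proposition \ref{prop:construct}]
The function $\theta$ vanishes on $(0,4\tau]$, equals one on $[1/4,\infty)$, and
satisfies
\[
 |\theta'(t)|\le\lambda/t,\qquad|\theta''(t)|\le\lambda/t^2,\qquad
 \text{where }\lambda=C/\log(1/\tau).
\]
Take $\tau$ so small that $\lambda\le1/40$. Comparing the Taylor remainder of
$\theta$ with that of $-\lambda\log t$ gives, for $a,b>0$,
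\begin{equation}\label{eq:taylor}
 |\theta(b)-\theta(a)-\theta'(b)(b-a)|
 \le\lambda\Big(\frac ab-1-\log\frac ab\Big)\le\lambda\frac{(b-a)^2}{ab}.
\end{equation}

\emph{Existence.} If $p/2\le\nu\le2p$, then $\mu_z>0$ and
\begin{equation}\label{eq:ybound}
 |y_z|\le\alpha(Bp)_z\le2\alpha\mu_z.
\end{equation}
Hence $|y_z\theta'(\mu_z)|\le2\lambda\le1/2$. The right-hand side of the first
equation in \eqref{eq:fixed} therefore defines a continuous map of the box
$\{p/2\le\nu\le2p\}$ into itself. Brouwer's theorem provides a fixed point.

\emph{The divergence.} Let $p,\tilde p$ be probability vectors, and mark the
quantities belonging to $\tilde p$ with a tilde. Put $\xi=\tilde\mu-\mu$ and
$w_z=\tilde p_z\theta'(\tilde\mu_z)\xi_z$. From \eqref{eq:score},
\[
 d(p,\tilde p)=B[\nu]-B[\tilde\nu]+2\xi^\top\tilde p+K[g]+K[\tilde g]
 -2\sum_z\tilde p_z\theta(\mu_z)y_z.
\]
Equation \eqref{eq:fixed} gives
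$\xi^\top\tilde p=\xi^\top\tilde\nu-w^\top\tilde y$. Substituting this and
completing both squares, we find
\begin{equation}\label{eq:identity}
 d(p,\tilde p)=X+Y+2\sum_z\tilde p_zy_z
 \big[\theta(\tilde\mu_z)-\theta(\mu_z)-\theta'(\tilde\mu_z)\xi_z\big]
 -2w^\top K(\tilde g-g),
\end{equation}
where $X=B[\tilde\nu-\nu]$ and $Y=K[\tilde g-g]$. Both $X$ and $Y$ are symmetric
in $p,\tilde p$. We show that the other two terms are small relative to $X+Y$.

We use a form of the Schur test. Let $r_z=\tilde\nu_z\xi_z/\tilde\mu_z$ and
$Z=\sum_z\tilde\nu_z\xi_z^2/\tilde\mu_z$, and write $|r|$ for the vector of
absolute values. Then
\[
 B[r]\le B[|r|]\le\frac12\sum_{z,z'}B_{zz'}\tilde\nu_z\tilde\nu_{z'}
 \Big(\frac{\xi_z^2}{\tilde\mu_z^2}+\frac{\xi_{z'}^2}{\tilde\mu_{z'}^2}\Big)=Z.
\]
Since $B$ is positive semidefinite, we also have
$Z=r^\top B(\tilde\nu-\nu)\le\sqrt{B[r]X}$. It follows that
\begin{equation}\label{eq:schur}
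 B[|r|]\le Z\le X.
\end{equation}
By \eqref{eq:taylor}, \eqref{eq:ybound} and $\tilde p\le2\tilde\nu$, the third
term in \eqref{eq:identity} has absolute value at most
$8\alpha\lambda Z\le8\alpha\lambda X$.

The vectors $g,\tilde g,w$ are supported where $\max\{\mu_z,\tilde\mu_z\}\ge4\tau$,
and there $(B(p+\tilde p))_z/2\ge\tau$. By admissibility, $K$ is positive
semidefinite on their span. In particular, $Y\ge0$. As $|w|\le2\lambda|r|$,
\eqref{eq:schur} gives $K[w]\le\alpha B[|w|]\le4\alpha\lambda^2X$. By the
Cauchy--Schwarz inequality, the last term in \eqref{eq:identity} has absolute
value at most $4\sqrt\alpha\,\lambda\sqrt{XY}$. Altogether,
\[
 |d(p,\tilde p)-(X+Y)|\le10\sqrt\alpha\,\lambda\,(X+Y).
\]
Hence $S$ is proper and $40\sqrt\alpha\,\lambda$-symmetric. Since
$X\le B[\nu]+B[\tilde\nu]\le8$ and $Y\le4$, its diameter is at most $18$.

\emph{Point masses.} For $p=\delta_z$, we have $\mu_z=\nu_z\ge1/2$, so
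\eqref{eq:fixed} forces $\nu=g=\delta_z$. Thus
\[
 S(\delta_z,z')=1+K_{zz}-2B_{zz'}-2\theta(B_{zz'})K_{zz'}.
\]
The last assertion follows because $\theta=1$ on $[1/4,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
\emph{The graph.} We use the deletion method of \citet{er}. Let $q=2^{16}$ and
$\ell=\lfloor m/(4q^2)\rfloor$. Retain each edge of the hypercube independently
with probability $q/m$. The expected number of retained edges is $q|V|/2$.

The steps of a closed walk of length $2k$ can be paired so that paired steps flip
the same coordinate. There are therefore at most $(2km)^k$ such walks from a given
vertex. The hypercube has no odd cycles, so the expected number of retained cycles
of length at most $2\ell$ is bounded by
\[
 |V|\sum_{k=2}^\ell(2km)^k(q/m)^{2k}\le|V|\sum_{k\ge2}2^{-k}\le|V|.
\]
Delete one edge from each of these cycles. For some realization, this leaves a
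graph $(V,E)$ with $|E|\ge2^{14}|V|$ and no cycle of length at most $2\ell$.

\emph{The signs.} Choose the $\sigma_{uv}$ independently and uniformly, and let
$A$ be the signed adjacency matrix. For fixed $s,t\in\{-1,1\}^V$, the quantity
$s^\top At$ is a sum of $|E|$ independent centered terms bounded by $2$ in
absolute value. By Hoeffding's inequality, it is at least $|E|/32$ with
probability at most $\exp(-|E|/2^{13})\le e^{-2|V|}$. There are $4^{|V|}$ pairs
$(s,t)$, so we can fix the signs such that $\max_{s,t}s^\top At<|E|/32$.

Grothendieck's inequality holds with a constant below $2$ \citep{kr}. For vectors
$\varphi_u$ in the unit ball of a real Hilbert space, it gives
\[
 2\sum_{uv\in E}\sigma_{uv}\langle\varphi_u,\varphi_v\rangle
 =\sum_{u,v}A_{uv}\langle\varphi_u,\varphi_v\rangle
 \le2\max_{s,t}s^\top At<\frac{|E|}{16}.
\]
This proves (c).

\emph{The matrix.} A walk is \emph{nonbacktracking} if it never immediately
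reverses a step. Its sign is the product of the signs of its steps. Since there
are no short cycles, two vertices are joined by at most one nonbacktracking walk
of length at most $\ell$. Let $A_k(u,v)$ be the sum of the signs of the
nonbacktracking walks of length $k$ from $u$ to $v$, with $A_0=I$, and put
\[
 J=I+\sum_{k=0}^\ell4^{-k}A_k.
\]
Graph distance is at least Hamming distance, so (a) holds.

We claim that $J$ is positive semidefinite on every $W\subseteq V$ with
$|W|\le2^{\ell/3}$. Let $U$ be the subgraph consisting of $W$ and all paths of
length at most $\ell$ between points of $W$. For large $m$, it has at most
$(\ell+1)|W|^2\le2^\ell$ vertices. Define the symmetric matrices $A_k^U$ as above,
using only walks in $U$. A nonbacktracking walk of length $k$ with given endpoints
is determined by its positions at times $\ell,2\ell,\dots$. The entries of $A_k^U$
are therefore bounded in absolute value by $(2^\ell)^{k/\ell}=2^k$. Consequently,
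$G_t=\sum_{k\ge0}t^kA_k^U$ converges and is continuous for $t\in[0,1/4]$.

Let $D$ be the diagonal matrix of degrees in $U$. Appending one step to a walk
gives
\[
 A_1^UA_1^U=A_2^U+D,\qquad A_k^UA_1^U=A_{k+1}^U+A_{k-1}^U(D-I)\quad(k\ge2).
\]
These relations yield the classical identity \citep[compare][]{bass}
\[
 G_t\,\big(I-tA_1^U+t^2(D-I)\big)=(1-t^2)I.
\]
Thus $G_t$ is invertible for all $t\in[0,1/4]$. Since $G_0=I$, continuity of the
eigenvalues shows that $G_{1/4}$ is positive definite. On $W\times W$, we have
$A_k^U=A_k$ for $k\le\ell$. There, $G_{1/4}$ and $J-I$ differ entrywise by at most
$\sum_{k>\ell}2^{-k}=2^{-\ell}$, and hence in operator norm by at most
$|W|2^{-\ell}\le1$. This proves the claim.

\emph{The threshold.} Let $r=\lfloor\beta m\rfloor$ for a small absolute constant
$\beta>0$, and put $\tau=2\cdot4^{-r}$. If $\sum_v4^{-|u-v|}p_v\ge\tau$, then the
Hamming ball of radius $r$ around $u$ has $p$-mass at least $4^{-r}$. Summed over
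all $u\in V$, these masses equal the cardinality of one ball, which is at most
$(em/r)^r$. The set in (b) therefore has at most
$(4em/r)^r\le(4e/\beta)^{\beta m}$ elements. For sufficiently small $\beta$ and
all large $m$, this is at most $2^{\ell/3}$, and $\tau\le e^{-cm}$. The claim now
gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $m$ with $2^{m+1}\le n<2^{m+2}$ and take the objects from Proposition
\ref{prop:cube}. On $\cZ=V\times\{-1,1\}$, define
\[
 B_{(u,s),(v,t)}=4^{-|u-v|},\qquad K_{(u,s),(v,t)}=\frac\alpha2\,st\,J_{uv},
 \qquad\alpha=c_0\min\{1,\eps\log n\}^2,
\]
where $c_0\in(0,1]$ is a small absolute constant. The matrix $B$ is a tensor
product of positive semidefinite $2\times2$ matrices. By (a) and (b), the pair is
$(\alpha,\tau)$-admissible. Since $\log(1/\tau)\ge c\log n$, the rule of
Proposition \ref{prop:construct} is $\eps$-symmetric if $c_0$ is small and $n_0$
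is large.

Regard $\cZ$ as a subset of the $n$ outcomes. Extend the rule by merging all
additional outcomes with one fixed element of $\cZ$. Then add $\alpha$ times the
Brier score on the $n$ outcomes, which adds $\alpha\|p-\tilde p\|_2^2$ to the
divergence. The resulting rule $S$ is strictly proper and $\eps$-symmetric, and
$\Delta(S)\le20$. If $u=v$ or $uv\in E$, the last assertion of Proposition
\ref{prop:construct} gives
\begin{equation}\label{eq:polar}
 -\frac18\sum_{s,t\in\{-1,1\}}st\;d(\delta_{(u,s)},\delta_{(v,t)})
 =\begin{cases}3\alpha/2,&u=v,\\ \sigma_{uv}\,\alpha/8,&uv\in E.\end{cases}
\end{equation}

Suppose that $|d-d_h|\le\alpha/8$ for some conditionally negative definite kernel
$h$. By \citet{sch}, there are Euclidean vectors $\psi_z$ with
$d_h(\delta_z,\delta_{z'})=\|\psi_z-\psi_{z'}\|^2$. Put
$\varphi_u=(\psi_{(u,1)}-\psi_{(u,-1)})/2$. Replacing $d$ by $d_h$ on the
left-hand side of \eqref{eq:polar} gives $\langle\varphi_u,\varphi_v\rangle$ and
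changes the value by at most $\alpha/16$. Therefore
\[
 \|\varphi_u\|^2\le2\alpha\quad(u\in V),\qquad
 \sigma_{uv}\langle\varphi_u,\varphi_v\rangle\ge\alpha/16\quad(uv\in E).
\]
The vectors $\varphi_u/\sqrt{2\alpha}$ contradict (c). We conclude that
$\kappa(S)\ge\alpha/8\ge\alpha\,\Delta(S)/160$.
\end{proof}

\end{document}
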